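\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=30truemm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the uniqueness of minimum information checkerboard copulas under fixed Kendall's rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum information principle selects, among the copulas compatible with what is known about a dependence structure, the one of largest entropy. When the known quantity is Kendall's $\tau$, the selection problem is non-convex. Sukeda and Sei proved that its checkerboard version has a unique solution if all Lagrange multipliers are less than $2$, using a spectral analysis of the Hessian and a topological local-to-global argument. We give a short elementary proof: the Lagrangian is convex on the whole set of checkerboard copulas, by the Cauchy--Schwarz inequality and one $\ell^1$ estimate for Kendall's $\tau$. The proof works for multipliers less than $4$. It also yields uniqueness for $0\le\tau\le 1/5$ on every $n\times n$ grid, where the previous explicit range was $\tau<n^{-6}$.
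\end{abstract}

\section{Introduction}

In risk analysis, the dependence between two quantities is often known only through a rank correlation. Many copulas share that value, and a rule is needed to pick one of them.

Meeuwissen and Bedford~\cite{MB} proposed to pick the copula of least information, and treated Spearman's $\rho$. Piantadosi et al.~\cite{PHB} studied the problem for checkerboard copulas, Bedford and Wilson~\cite{BW} allowed general moment constraints, and Kojadinovic and Martini~\cite{KM} gave an iterative method for a generalized checkerboard problem. With moment constraints the feasible set is convex, so uniqueness follows from the strict convexity of the information.

Kendall's $\tau$, however, is quadratic in the copula. Sukeda and Sei~\cite{SS} introduced the minimum information checkerboard copula under fixed Kendall's $\tau$ (MICK). Their main theorem \cite[Theorem~4]{SS} says that MICK is unique if all Lagrange multipliers of the constraint on $\tau$ are less than $2$. They show that each stationary point is a strict local minimum, and then use the topology of the level set of $\tau$ and a theorem of Gabrielsen~\cite{Gab} to rule out a second one. We know of no other proof.

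Related problems arise elsewhere. Without a grid, the minimizer is unique at every strength of dependence; see Starr~\cite{Starr}, Starr and Walters~\cite{SW} and Kenyon et al.~\cite{KKRW} on random permutations, and~\cite{Frank} for its identification as the Frank copula. Borga et al.~\cite[Theorems~1.13 and~1.20]{BDMW} proved uniqueness for general pattern densities when the multiplier is sufficiently small. For entropic Gromov--Wasserstein problems, it is known that a large entropy term makes a quadratic objective convex~\cite{RGK,HFV}. These works do not give the threshold $2$ for the checkerboard problem.

\subsection{Our contribution}

We reprove the theorem of Sukeda and Sei by restricting the Lagrangian to a straight segment between two copulas. If $D$ is their difference, the second derivative of the information along the segment is at least $\|D\|_1^2$, while that of $\tau$ is at most $\frac12\|D\|_1^2$ in absolute value. A stationary point with a small multiplier is therefore the unique \emph{global} minimizer of the Lagrangian. The segment need not stay in the level set of $\tau$, so the shape of that set plays no role.

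Letting the entropy dominate a quadratic term is a standard idea, as in the works just cited. The bound on the information is the usual proof of Pinsker's inequality; see \cite[Lemma~13]{MRP} for a recent use of this strong convexity. What we add is the bound on $\tau$ (Lemma~\ref{lem:tau}) and the resulting proof, which uses no result of~\cite{SS}.

The argument raises the threshold from $2$ to $4$. It also gives a range of $\tau$, independent of the grid size, on which MICK is unique. The existence of such a range was left open in \cite[Section~3.4]{SS}.

\subsection{Paper organization}

Section~2 recalls checkerboard copulas and Kendall's $\tau$. Section~3 states the problem and proves uniqueness. Section~4 compares the proof with the original one, and Section~5 discusses its limits. The appendix proves the grid-independent range and is not needed for the main theorem.

\section{Checkerboard copulas and Kendall's rank correlation}

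Throughout, $n\ge2$ and $0\log0=0$. We write $\|\cdot\|$ for the sum of the absolute values of the entries of a vector or matrix, and put $s_{ik}=\sgn(i-k)$.

\begin{definition}[Checkerboard copula]
A \emph{checkerboard copula}, or simply a copula, is a non-negative $n\times n$ matrix $P=(p_{ij})$ whose row and column sums all equal $1/n$. It is \emph{positive} if all its entries are. Its \emph{information} is $I(P)=\sum_{i,j}p_{ij}\log p_{ij}$.
\end{definition}

The uniform copula $U$ has all entries $n^{-2}$ and minimizes the convex function $I$. The comonotone copula $M$ is $1/n$ times the identity matrix.

Kendall's $\tau$ of a checkerboard copula is $\tau(P)=1-\operatorname{tr}(\Xi P\Xi P^\top)$, where $\Xi=(1+s_{ik})_{i,k}$ \cite[Theorem~15]{DNR}. The trace equals $\sum_{i,j,k,l}(1-s_{ik})(1+s_{jl})p_{ij}p_{kl}$, and the terms containing only one sign cancel by antisymmetry. Hence
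\[
\tau(P)=B(P,P),\qquad\text{where}\quad B(X,Y)=\sum_{i,j,k,l}s_{ik}s_{jl}\,x_{ij}y_{kl}
\]
is a symmetric bilinear form. In particular, $\tau(U)=0$ and $\tau(M)=1-1/n$.

\section{The uniqueness of MICK}

\subsection{Problem setting and notations}

Given $\mu\in[0,1-1/n]$, a MICK is an optimal solution of
\[
(\mathrm P)\qquad \text{minimize } I(P)\ \text{ over all copulas } P \text{ with } \tau(P)=\mu .
\]
The feasible set is compact and meets the segment from $U$ to $M$, so an optimal solution exists. We use the Lagrangian
\[
L_\lambda(P)=I(P)-\frac{\lambda}{2}\,\tau(P).
\]
A positive copula $P$ is \emph{stationary with multiplier $\lambda$} if there are real numbers $\alpha_i,\beta_j$ with
\begin{equation}\label{eq:stat}
\log p_{ij}=\lambda\sum_{k,l}s_{ik}s_{jl}\,p_{kl}+\alpha_i+\beta_j\qquad\text{for all }i,j.
\end{equation}
Equivalently, the derivative of $L_\lambda$ at $P$ vanishes in every direction with zero row and column sums. The \emph{Lagrange multipliers of} (P) are the multipliers of its feasible stationary points.

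\begin{remark}\label{rem:norm}
Our $\lambda$ is the one in the stationary condition \cite[Eq.~(9)]{SS}. If the Lagrangian is written as $I-\lambda'(\tau-\mu)$ instead, then $\lambda=2\lambda'$. The hypothesis ``less than $2$'' thus means $\lambda<2$ or $\lambda<4$, depending on the convention. Theorem~\ref{thm:main} covers both.
\end{remark}

\subsection{Kendall's $\tau$ along a mass transfer}

The difference of two copulas has zero row and column sums. On such matrices the form $B$ is small.

\begin{lemma}[Second variation of Kendall's $\tau$]\label{lem:tau}
If all row and column sums of $D$ are zero, then $|B(D,D)|\le\frac14\|D\|^2$.
\end{lemma}

\begin{proof}
For $x,y\in\mathbb R^n$, let $\omega(x,y)=\sum_{j,l}s_{jl}x_jy_l$. This form is antisymmetric, and $B(X,Y)=\sum_{i,k}s_{ik}\,\omega(X_i,Y_k)$, where $X_i$ denotes the $i$-th row of $X$.

Suppose that $x$ and $y$ have sum zero, and put $f_j=\sum_l s_{jl}y_l$. For $j>j'$ we have $s_{jl}-s_{j'l}\in[0,2]$, so
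\[
|f_j-f_{j'}|=\Big|\sum_l(s_{jl}-s_{j'l}-1)\,y_l\Big|\le\|y\|.
\]
Thus all $f_j$ lie within $\frac12\|y\|$ of some number $c$, and $|\omega(x,y)|=|\sum_jx_j(f_j-c)|\le\frac12\|x\|\|y\|$. Summing over pairs of rows gives
\begin{equation}\label{eq:half}
|B(X,X)|\le\tfrac12\|X\|^2\qquad\text{whenever $X$ has zero row sums.}
\end{equation}

To gain another factor $2$, we cut $D$ in half, much as one bisects the curve in classical proofs of the isoperimetric inequality. Let $X$ have rows $D_1,\dots,D_{m-1},\theta D_m,0,\dots,0$ and let $Y=D-X$, with $m$ and $\theta\in[0,1]$ chosen so that $\|X\|=\|Y\|=\frac12\|D\|$. The rows $Y_m$ and $X_m$ are proportional, so $\omega(Y_i,X_k)=0$ unless $i>k$. Therefore
\[
B(Y,X)=\omega\Big(\sum_iY_i,\ \sum_kX_k\Big)=0,
\]
because the two arguments are negatives of each other. Hence $B(D,D)=B(X,X)+B(Y,Y)$, and by~\eqref{eq:half} each term is at most $\frac18\|D\|^2$ in absolute value.
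\end{proof}

\subsection{Main result 1: MICK is unique when the multiplier is less than 4}

\begin{lemma}[Stationary points are global minima]\label{lem:global}
If $P$ is stationary with multiplier $\lambda$, then every copula $Q$ satisfies
\[
L_\lambda(Q)-L_\lambda(P)\ \ge\ \frac{4-|\lambda|}{8}\,\|Q-P\|^2 .
\]
\end{lemma}

\begin{proof}
Put $D=Q-P$ and $g(t)=L_\lambda(P+tD)$. The function $g$ is continuous on $[0,1]$, and $g'(0)=0$ by stationarity. For $0\le t<1$, the entries of $P+tD$ are positive and sum to $1$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:tau} give
\[
g''(t)=\sum_{i,j}\frac{d_{ij}^2}{p_{ij}+td_{ij}}-\lambda B(D,D)\ \ge\ \|D\|^2-\frac{|\lambda|}{4}\|D\|^2 .
\]
Integrating twice proves the claim.
\end{proof}

It remains to check that an optimal solution has a multiplier at all, that is, to exclude zero entries. For this we borrow from \cite[Section~4.3]{SS} the idea of relaxing the constraint to $\tau\ge\mu$.

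\begin{lemma}[Existence of a multiplier]\label{lem:kkt}
Every optimal solution $P\ne M$ of $(\mathrm P)$ is positive and is stationary with a multiplier $\lambda\ge0$.
\end{lemma}

\begin{proof}
First, $P$ minimizes $I$ among all copulas $Q$ with $\tau(Q)\ge\mu$. Indeed, the segment from $U$ to such a $Q$ contains a feasible point of (P), and $I\le I(Q)$ on this segment by convexity.

Next we find a direction in which $\tau$ increases. Let $i$ be the least index with $p_{ii}<1/n$. Then $p_{ij}>0$ and $p_{ki}>0$ for some $j,k>i$. Let $T=(e_i-e_k)(e_i-e_j)^\top$, where the $e_i$ are the unit vectors. Then $P+\varepsilon T$ is a copula for small $\varepsilon>0$, and
\[
B(P,T)=\sum_{u,v}p_{uv}(s_{ui}-s_{uk})(s_{vi}-s_{vj})\ge p_{ij}>0,
\]
since every term is non-negative. Mixing $P+\varepsilon T$ with a small amount of $U$ gives a positive copula $R$ with $B(P,R-P)>0$.

Let $P_t=P+t(R-P)$. For small $t>0$ we have $\tau(P_t)>\mu$, and so $I(P_t)\ge I(P)$. On the other hand,
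\[
I(P_t)-I(P)=c\,t\log t+O(t),
\]
where $c$ is the mass that $R$ puts on the zero entries of $P$. Hence $c=0$, and $P$ is positive.

Thus, among matrices with the prescribed row and column sums, $P$ is a local minimizer of $I$ under the single smooth constraint $\tau\ge\mu$, whose derivative at $P$ is non-zero. The Lagrange multiplier rule for an inequality constraint gives~\eqref{eq:stat} with $\lambda\ge0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0\le\mu\le1-1/n$.
\begin{enumerate}
\item[(i)] A feasible stationary point with multiplier $|\lambda|<4$ is the unique optimal solution of $(\mathrm P)$.
\item[(ii)] If all Lagrange multipliers of $(\mathrm P)$ are less than $4$, and in particular if they are all less than $2$, then $(\mathrm P)$ has a unique optimal solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $P$ be such a point, and let $Q\ne P$ be feasible. Since $\tau(Q)=\tau(P)$, Lemma~\ref{lem:global} gives $I(Q)-I(P)=L_\lambda(Q)-L_\lambda(P)>0$.

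(ii) If $M$ is the only optimal solution, we are done. Otherwise take an optimal solution $P\ne M$. By Lemma~\ref{lem:kkt} it is stationary with a multiplier $\lambda\ge0$, and $\lambda<4$ by hypothesis. Now apply~(i).
\end{proof}

\subsection{Main result 2: a range of $\tau$ that does not depend on the grid}

The explicit sufficient condition for uniqueness in \cite[Proposition~1]{SS} is $\mu<n^{-6}$. Theorem~\ref{thm:main}(i) asks for only one suitable stationary point, which we can produce by minimizing $L_\lambda$.

\begin{theorem}\label{thm:range}
For every $n\ge2$ and every $\mu\in[0,1/5]$, the problem $(\mathrm P)$ has a unique optimal solution.
\end{theorem}

\noindent The proof is in Appendix~\ref{app}.

\section{The comparison between the two proofs}

Both proofs weigh the curvature of the information against that of $\tau$. In~\cite{SS} this is done at stationary points only, so a separate argument must pass from local to global optimality. Our estimate holds at every positive copula, and this step disappears. Table~\ref{tab} lists the ingredients. For the range $\lambda<2$, the bound~\eqref{eq:half} already suffices, and the last paragraph of the proof of Lemma~\ref{lem:tau} can be omitted.

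\begin{table}[ht]
\centering\small
\caption{Ingredients and conclusions of the two proofs}\label{tab}
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
 & Sukeda and Sei~\cite{SS} & This paper\\
\midrule
Curvature bound & change of basis, Kronecker products, block Gershgorin theorem & Cauchy--Schwarz and Lemma~\ref{lem:tau}\\[3pt]
Local to global & star-shaped chart of the level set, smooth cutoff, Gabrielsen's theorem & integration on a segment\\[3pt]
Multipliers & all less than $2$ & one with $|\lambda|<4$\\[3pt]
Explicit range & $\mu<n^{-6}$ & $\mu\le1/5$\\
\bottomrule
\end{tabular}
\end{table}

The proof also gives a converse to the local description of MICK in \cite[Theorem~3]{SS}. A matrix has the form $(\alpha_i+\beta_j)$ exactly when all its adjacent mixed differences vanish. Moreover, $s_{i+1,k}-s_{ik}$ is $1$ for $k\in\{i,i+1\}$ and $0$ otherwise. So~\eqref{eq:stat} is equivalent to
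\[
\frac{1}{p_{ij}+p_{i+1,j}+p_{i,j+1}+p_{i+1,j+1}}\,
\log\frac{p_{ij}\,p_{i+1,j+1}}{p_{i+1,j}\,p_{i,j+1}}=\lambda
\qquad(1\le i,j<n).
\]
The left side is the \emph{pseudo log odds ratio} of~\cite{SS}. By Lemma~\ref{lem:kkt}, it is constant for every MICK other than $M$. Conversely, by Lemma~\ref{lem:global}, a positive copula whose pseudo log odds ratio is a constant in $[0,4)$ is the unique MICK for its own value of $\tau$.

\section{Discussion}

The constant $4$ is the limit of this method. Let $n\ge4$ be even, let $E$ be the identity matrix, and let $S$ be the permutation matrix of the cyclic shift by $n/2$. Counting pairs gives $B(E,E)=n(n-1)$, $B(S,S)=-n$ and $B(E,S)=0$. So $D=E-S$ has $\|D\|=2n$ and $B(D,D)=n(n-2)$, and the constant in Lemma~\ref{lem:tau} is asymptotically sharp. At the copula $(E+S)/(2n)$, the second derivative of $L_\lambda$ in the direction $D$ is $4n^2-\lambda n(n-2)$. For any $\lambda>4$, this is negative once $n$ is large, and $L_\lambda$ is not convex.

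This example does not contradict the conjecture of~\cite{SS} that MICK is unique for every $\mu$, which we do not settle. A proof would need more than convexity of $L_\lambda$ on the set of all copulas. The constant $1/5$ in Theorem~\ref{thm:range} has not been optimized: for $n=30$, the numerical table in~\cite{SS} places $\lambda=4$ at $\tau\approx0.6$.

\begin{thebibliography}{99}
\bibitem{BW} T.~Bedford and K.~J. Wilson. On the construction of minimum information bivariate copula families. \emph{Ann. Inst. Statist. Math.}, 66, 2014.
\bibitem{BDMW} J.~Borga, S.~Das, S.~Mukherjee, and P.~Winkler. Large deviation principle for random permutations. arXiv:2206.04660.
\bibitem{DNR} V.~Durrleman, A.~Nikeghbali, and T.~Roncalli. Copulas approximation and new families. Working paper, 2000.
\bibitem{Gab} G.~Gabrielsen. Global maxima of real-valued functions. \emph{J. Optim. Theory Appl.}, 50, 1986.
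\bibitem{HFV} G.~Houry, J.~Feydy, and F.-X. Vialard. Gromov--Wasserstein at scale, beyond squared norms. arXiv:2602.06658.
\bibitem{KKRW} R.~Kenyon, D.~Kr\'al', C.~Radin, and P.~Winkler. Permutations with fixed pattern densities. arXiv:1506.02340.
\bibitem{KM} I.~Kojadinovic and T.~Martini. An iterated $I$-projection procedure for solving the generalized minimum information checkerboard copula problem. arXiv:2509.02829.
\bibitem{MRP} J.~Marks, G.~Rioux, and R.~Passeggeri. Averaged mirror descent and dual gradient methods: convergent algorithms for entropic Gromov--Wasserstein problems. arXiv:2609.31848.
\bibitem{MB} A.~M.~H. Meeuwissen and T.~Bedford. Minimally informative distributions with given rank correlation for use in uncertainty analysis. \emph{J. Stat. Comput. Simul.}, 57, 1997.
\bibitem{PHB} J.~Piantadosi, P.~Howlett, and J.~Borwein. Copulas with maximum entropy. \emph{Optim. Lett.}, 6, 2012.
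\bibitem{RGK} G.~Rioux, Z.~Goldfeld, and K.~Kato. Entropic Gromov--Wasserstein distances: stability and algorithms. arXiv:2306.00182.
\bibitem{Starr} S.~Starr. Thermodynamic limit for the Mallows model on $S_n$. arXiv:0904.0696.
\bibitem{SW} S.~Starr and M.~Walters. Phase uniqueness for the Mallows measure on permutations. arXiv:1502.03727.
\bibitem{SS} I.~Sukeda and T.~Sei. On the minimum information checkerboard copulas under fixed Kendall's rank correlation. arXiv:2306.01604, version of March 2024.
\bibitem{Frank} I.~Sukeda and T.~Sei. Frank copula is minimum information copula under fixed Kendall's $\tau$. \emph{Statist. Probab. Lett.}, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:range}}\label{app}

We vary the multiplier until the constraint is met, as in \cite[Theorem~1.20]{BDMW}.

\begin{proof}
For $0\le\lambda<4$, let $P_\lambda$ minimize $L_\lambda$ over all copulas. If $P_\lambda$ had a zero entry, moving it towards $U$ by a small step $t$ would change $L_\lambda$ by $c\,t\log t+O(t)<0$, with $c>0$. So $P_\lambda$ is positive, and hence stationary with multiplier $\lambda$. By Lemma~\ref{lem:global} it is the only minimizer. Uniqueness and compactness imply that $\lambda\mapsto P_\lambda$ is continuous, and $P_0=U$. By the intermediate value theorem and Theorem~\ref{thm:main}(i), it suffices to find $\lambda\in(0,4)$ with $\tau(P_\lambda)\ge1/5$.

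For any copula $R$ and $\lambda\in(0,4)$, the inequalities $L_\lambda(P_\lambda)\le L_\lambda(R)$ and $I(P_\lambda)\ge I(U)$ give
\begin{equation}\label{eq:test}
\tau(P_\lambda)\ge\tau(R)-\frac2\lambda\bigl(I(R)-I(U)\bigr).
\end{equation}
Take $r_{ij}=n^{-2}(1+\frac34z_iz_j)$ with $z_i=\sgn(2i-n-1)$. Put $\varepsilon=0$ for even $n$ and $\varepsilon=1/n$ for odd $n$, so that $\varepsilon\le1/3$. With $\omega$ as in Lemma~\ref{lem:tau} and $\mathbf 1$ the all-one vector, we have $B(xx^\top,yy^\top)=\omega(x,y)^2$ and
\[
\omega(z,\mathbf 1)=\sum_j|2j-n-1|=\tfrac12n^2(1-\varepsilon^2).
\]
Therefore
\[
\tau(R)=\tfrac38(1-\varepsilon^2)^2,\qquad
I(R)-I(U)=(1-\varepsilon)^2\bigl(\tfrac78\log\tfrac74+\tfrac18\log\tfrac14\bigr)\le\tfrac13(1-\varepsilon)^2,
\]
since the constant in parentheses is $0.316\ldots$. As $\lambda\uparrow4$, the right side of~\eqref{eq:test} tends to a limit that is at least
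\[
\tfrac38(1-\varepsilon^2)^2-\tfrac16(1-\varepsilon)^2
\ \ge\ \tfrac5{24}+\varepsilon\bigl(\tfrac13-\tfrac{11}{12}\varepsilon\bigr)
\ \ge\ \tfrac5{24}\ >\ \tfrac15 .\qedhere
\]
\end{proof}

\end{document}
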